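# Gaussian and Stable Limits for the Extreme Marginal Expected Shortfall of a Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Goegebeur, Guillou and Qin (2025) proved that a Weissman-type estimator of $\mathbb E(X_h\mid Y_0>U_Y(1/p))$, $p\to0$, is asymptotically normal for $\beta$-mixing time series. Their conditions force the extreme value index $\gamma$ of $X$ below $1/2$, and the number $k$ of order statistics below $\sqrt n$. We find the limit law of the same estimator for every $\gamma\in(0,1)$. We assume an asymptotically Pareto upper tail for $X$, joint regular variation after standardizing $Y$, a nonzero limiting shortfall, and strong mixing, anticlustering and bias conditions. The limit is an explicitly weighted sum of a Gaussian variable and an independent stable variable. For nonnegative series this gives a necessary and sufficient condition for the known Gaussian limit, which at $p=1/n$ is $\gamma\le1/2$. Under the second-order assumptions of the earlier paper, we also remove a restriction on $k$ that goes back to Cai et al. (2015). Under a pairwise tail bound, and for a nondegenerate limit and bounded $np$, we give confidence intervals that are valid on both sides of $\gamma=1/2$. Over a class of models with a given bias exponent, the rate is minimax, up to a logarithm when $\gamma\le1/2$.

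**Keywords:** marginal expected shortfall, time series, strong mixing, infinite variance, stable law, extrapolation.

## 1 Introduction

This paper concerns inference beyond the range of the data for a strictly stationary series $((X_t,Y_t))_{t\in\mathbb Z}$. For a fixed lag $h\ge0$, the marginal expected shortfall (MES) is

$$\theta_{h,p}=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big),\tag{1}$$

where $U_Y(x)=\inf\{y:F_Y(y)\ge1-1/x\}$. If $X$ is heavy-tailed with extreme value index $\gamma$, the natural range for (1) is $0<\gamma<1$.

Let $k\to\infty$ with $k/n\to0$, and put $d_n=k/(np)$. Write $X_{(i)}$ and $Y_{(i)}$ for the order statistics of the first $n$ observations. The standard estimator of (1) is

$$\hat\theta_{h,p}=d_n^{\hat\gamma}\,\bar\theta_{h,k/n},\qquad \bar\theta_{h,k/n}=\frac1k\sum_{t=1}^nX_{t+h}\mathbb 1_{\{Y_t>Y_{(n-k)}\}},\qquad \hat\gamma=\frac1k\sum_{i=1}^k\log\frac{X_{(n-i+1)}}{X_{(n-k)}}.\tag{2}$$

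Cai et al. (2015) introduced it for independent data. Davison et al. (2023) treated $\beta$-mixing series at lag zero, and Hoga (2023) treated GARCH residuals. Goegebeur et al. (2025), henceforth GGQ, allowed a time lag. Their main result, Theorem 3.1, is the convergence

$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat\theta_{h,p}}{\theta_{h,p}}-1\Big)\rightsquigarrow\mathcal N(0,\sigma^2),\tag{3}$$

with the estimator computed from the positive parts of the data. All four papers need $\gamma<1/2$. They also share a bound on $k$ which implies $k=o(\sqrt n)$, so none of them gives an error smaller than $n^{-1/4}$.

Other results address different targets. Cai et al. (2017) handle very heavy tails by taking logarithms. Padoan et al. (2023) obtain a Gaussian limit without a variance condition when $Y$ is a sum of nonnegative, tail-equivalent components that include $X$. Liu et al. (2025) study an empirical time-lagged MES and its bootstrap. Stable limits are known for sums of the largest of independent observations (Csörgő et al., 1986) and for the expected shortfall of a time series at a fixed level (Linton and Xiao, 2013). We know of no limit theorem for the bivariate estimator (2) when $\gamma\ge1/2$.

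We improve the theorem of GGQ in four ways, under the assumptions set out in Section 2.

1. **All indices.** We obtain the limit of (2) for every $\gamma\in(0,1)$ and, for nonnegative $X$, decide exactly when (3) holds. At $p=1/n$, it holds if and only if $\gamma\le1/2$. For $\gamma>1/2$ the rate is then $k^{1-\gamma}$ and the limit is stable.
2. **A larger range of $k$.** Under the second-order assumptions of GGQ, the shared bound on $k$ can be replaced by the usual bias condition. In an example with $\gamma=0.2$, the attainable error exponent rises from $1/12$ to $1/3$. We also prove a minimax lower bound with the new exponent.
3. **Weaker hypotheses.** Strong mixing replaces $\beta$-mixing, and blocks need not be shorter than $\sqrt k$. No tail model is imposed on $Y$, and the two tails of $X$ may be equally heavy.
4. **Inference.** Under a pairwise tail bound and for bounded $np$, one confidence interval covers both the Gaussian and the nondegenerate stable regime.

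Our treatment of sums adapts the telescoping argument of Jakubowski (1997) and Bartkiewicz et al. (2011) to triangular arrays. The new difficulty is that two scales are involved. For $\gamma>1/2$ the error is driven by values of $X$ at level $1/n$, whereas $Y$ is thresholded at level $k/n$. Joint regular variation does not describe such events. Lemma 6.3 shows that the bias condition supplies the missing information.

Section 2 treats nonnegative series. Section 3 covers real-valued series, the comparison with GGQ, and confidence intervals. Section 4 verifies the assumptions for an autoregressive model, and Section 5 gives the lower bound. The proofs are in Section 6.

## 2 Nonnegative time series

The theorems of this section assume $X_t\ge0$. The definitions are written for real-valued $X$, since Section 3 uses them again.

**Assumption $(\mathcal D)$** *For some $A>0$ and $\gamma\in(0,1)$, with $\alpha:=1/\gamma$,*
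$$\bar F_X(x)=Ax^{-\alpha}(1+\delta(x)),\qquad \delta(x)\to0\quad(x\to\infty).$$
*Each of $F_X$ and $F_Y$ is continuous on an open right half-line to which it gives positive mass.*

Put $\bar\delta(x)=\sup_{y\ge x}|\delta(y)|$. Since (1) and (2) depend on $Y$ only through its ordering, we standardize it:
$$\tilde Y_t=\big(A/\bar F_Y(Y_t)\big)^\gamma,\qquad W_t=(X_{t+h},\tilde Y_t).$$
Then $\mathbb P(\tilde Y_0>y)=Ay^{-\alpha}$ for large $y$.

**Assumption $(\mathcal V_2)$** *For each $J=\{0,t\}$, $t\ge1$, there is a measure $\nu_J$ on $(\mathbb R^2)^J\setminus\{0\}$, finite away from the origin, such that*
$$r\,\mathbb Ef\big((Ar)^{-\gamma}(W_j)_{j\in J}\big)\longrightarrow\int f\,d\nu_J\qquad(r\to\infty)\tag{4}$$
*for all bounded continuous $f$ vanishing near the origin.*

**Assumption $(\mathcal V_\infty)$** *The same holds for every finite $J\subset\mathbb Z$.*

We write $\nu$ for these measures and $(x_t,y_t)$ for their coordinates. They are homogeneous of order $-\alpha$. For nonnegative $X$, $(\mathcal V_2)$ follows from Assumption $(\tilde{\mathcal R})$ of GGQ, which is the existence of the tail copula of $(X_h,Y_0,X_{t+h},Y_t)$ for each $t$ (see Resnick, 2007, Section 6.1).

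Let $\Lambda_p$ be the law of $(p/A)^\gamma X_h$ given $Y_0>U_Y(1/p)$. Define
$$\Lambda=\nu(x_0\in\cdot\,,\ y_0>1),\qquad\mu=\int x\,\Lambda(dx),\qquad\Delta(q)=\sup_{p\le q}\mathsf W_1(\Lambda_p,\Lambda).\tag{5}$$
Here $\mathsf W_1$ is the Wasserstein distance, that is, the $L^1$ distance between distribution functions. For nonnegative $X$, the condition $\mu>0$ means that $X_h$ and $Y_0$ are tail dependent.

**Lemma 2.1** *Under $(\mathcal D)$ and $(\mathcal V_2)$, as $p\to0$ we have $\Delta(p)\to0$ and $\theta_{h,p}=(A/p)^\gamma\{\mu+O(\Delta(p))\}$.*

Indeed, (4) gives $\Lambda_p\rightsquigarrow\Lambda$ and $\Lambda_p(|x|>z)\le Cz^{-\alpha}$. As $\alpha>1$, the convergence holds in $\mathsf W_1$, and this distance bounds the difference of the means. Thus $\Delta$ involves no further assumption on the model. It only limits how fast $k$ may grow.

### 2.1 Estimator in the intermediate case

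Set $u=(An/k)^\gamma$, $\xi_t=X_{t+h}\mathbb 1_{\{\tilde Y_t>u\}}$, and
$$s_n=\begin{cases}\sqrt k,&\gamma<1/2,\\ \sqrt{k\log k},&\gamma=1/2,\\ k^\gamma,&\gamma>1/2.\end{cases}\tag{6}$$
For some fixed $\varepsilon\in(0,1)$, let $E_{n,t}=\{\max(X_{t+h},\tilde Y_t)>(1-\varepsilon)u\}$ and
$$Z_{n,t}=\big(X_{t+h}\mathbb 1_{E_{n,t}},\ \tilde Y_t\mathbb 1_{\{\tilde Y_t>(1-\varepsilon)u\}}\big),\qquad D_{n,t}=\frac{1+\log^+(X_{t+h}/u)}{\sqrt k}\mathbb 1_{E_{n,t}}+\min\Big(1,\frac{|\xi_t|}{us_n}\Big).$$
The strong mixing coefficient $\mathrm{mix}_n(\ell)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $j$, $E\in\sigma(Z_{n,1},\dots,Z_{n,j})$ and $F\in\sigma(Z_{n,j+\ell+1},\dots,Z_{n,n})$. We require positive integers $\ell_n,r_n$ such that:

**(A′)** $\ell_n=o(r_n)$, $\ r_nk/n\to0$ and $(n/r_n)\,\mathrm{mix}_n(\ell_n)\to0$;

**(B′)** $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}\ n\sum_{t=m}^{r_n-1}\mathbb E(D_{n,0}D_{n,t})=0$.

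The truncation in $D_{n,t}$ is what admits infinite variance. A convenient sufficient condition for (B′), modelled on Condition B(iii) of Davison et al. (2023), uses the maximum norm:

**(C)** There are $C,x_0>0$ and $\pi_t\ge0$ with $\sum_t\pi_t^{1/2}<\infty$ such that, for all $t\ge1$ and $x,y\ge x_0$,
$$\mathbb P(\|W_0\|>x,\ \|W_t\|>y)\le\pi_t(xy)^{-\alpha/2}+C(xy)^{-\alpha}.$$

**Lemma 2.2** *Assume $(\mathcal D)$ and $(\mathcal V_2)$.*

*(i) Condition (C) and $r_nk/n\to0$ imply (B′).*

*(ii) If $X\ge0$ and $Y$ is of Pareto type, Conditions (A) and (B) of GGQ imply (A′) and (B′). If $\mu>0$, they also imply $\gamma<1/2$.*

We now describe the limits. Let $\chi_t=\lim_{x\to\infty}\mathbb P(X_t>x\mid X_0>x)$ and
$$G\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=\gamma^2\Big(1+2\sum_{t\ge1}\chi_t\Big).\tag{7}$$
This is the familiar limit of the Hill estimator (Drees, 2003). For $\gamma\ge1/2$ we define a variable $S$, independent of $G$, from the coordinates $x_t^*=x_t\mathbb 1_{\{y_t>0\}}$.

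* If $\gamma=1/2$, then $S\sim\mathcal N(0,v_0+2\sum_{t\ge1}v_t)$, where $v_t=\frac12\int x_0^*x_t^*\,\mathbb 1_{\{1<|x_0^*|\vee|x_t^*|\le e\}}\,d\nu$.
* If $\gamma>1/2$, put $b_m^\pm=\nu(\pm(x_1^*+\dots+x_m^*)>1)$ and $c^\pm=\lim_m(b^\pm_{m+1}-b_m^\pm)$. Then $S$ is the centered $\alpha$-stable variable with
$$\log\mathbb Ee^{i\lambda S}=c^+\Psi(\lambda)+c^-\Psi(-\lambda),\qquad\Psi(\lambda)=\int_0^\infty(e^{i\lambda x}-1-i\lambda x)\,\alpha x^{-\alpha-1}dx.\tag{8}$$

The convergence of these series and limits is part of the next theorem.

**Theorem 2.1** *Let $X\ge0$, and assume $(\mathcal D)$, $(\mathcal V_2)$, (A′), (B′) and $\mu>0$. There are variables $G_n\rightsquigarrow G$ and $S_n=O_{\mathbb P}(1)$ such that*
$$\hat\gamma-\gamma=k^{-1/2}G_n+O_{\mathbb P}\big(\bar\delta(u/2)\big),\tag{9}$$
$$\frac{\bar\theta_{h,k/n}}{\theta_{h,k/n}}-1=\frac{s_n}k\,\frac{S_n}\mu+O_{\mathbb P}\big(k^{-1/2}+\Delta(2k/n)\big).\tag{10}$$
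*Suppose further that $\gamma\ge1/2$, that $\Delta(2k/n)=o(s_n/k)$, and that $(\mathcal V_\infty)$ holds if $\gamma>1/2$. Then $(G_n,S_n)\rightsquigarrow(G,S)$, and $S$ is nondegenerate.*

### 2.2 Estimator under extrapolation

The two errors in Theorem 2.1 compete after extrapolation. Define
$$e_n=\frac{\log d_n}{\sqrt k}+\frac{s_n}k,\qquad w_n=\frac{s_n/k}{e_n}.$$

**Theorem 2.2** *Let $X\ge0$, and assume $(\mathcal D)$, $(\mathcal V_2)$, (A′), (B′) and $\mu>0$. Suppose that*
$$d_n\to\infty,\qquad\log d_n=o(\sqrt k),\qquad\Delta(2k/n)+\bar\delta(u/2)\log d_n=o(e_n).\tag{11}$$
*If $\gamma>1/2$ and $w_n\not\to0$, assume also $(\mathcal V_\infty)$.*

*(i) If $w_n\to w\in[0,1]$, then*
$$\frac1{e_n}\Big(\frac{\hat\theta_{h,p}}{\theta_{h,p}}-1\Big)\rightsquigarrow(1-w)\,G+w\,\frac S\mu,\tag{12}$$
*where the last term is omitted if $w=0$.*

*(ii) The convergence (3) holds if and only if $w_n\to0$, that is, in exactly the following cases:*
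$$\gamma<\tfrac12;\qquad\gamma=\tfrac12\ \text{ and }\ \frac{\log d_n}{\sqrt{\log k}}\to\infty;\qquad\gamma>\tfrac12\ \text{ and }\ \frac{\log d_n}{k^{\gamma-1/2}}\to\infty.\tag{13}$$

For $p=1/n$ we have $d_n=k$. Then (3) extends to $\gamma=1/2$, while for $\gamma>1/2$,
$$k^{1-\gamma}\big(\hat\theta_{h,p}/\theta_{h,p}-1\big)\rightsquigarrow S/\mu.$$
In the latter case, any interval around $\hat\theta_{h,p}$ of relative width $O_{\mathbb P}(\log d_n/\sqrt k)$ has coverage tending to zero.

## 3 Real-valued time series

The estimator (2) can be applied directly to signed data. Assumption $(\mathcal V_2)$ allows the lower tail of $X$ to be as heavy as the upper one.

**Theorem 3.1** *Theorems 2.1 and 2.2 hold for real-valued $X$ with $\mu\neq0$ in place of $\mu>0$, with one change: $S$ may be degenerate, and the "only if" part of Theorem 2.2(ii) requires that it is not.*

To compare with GGQ, we recall their second-order assumptions. Assumption $(\mathcal D_X)$ says that $|\delta|$ is regularly varying with index $-\beta<0$. Let
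$$R_r(x,y)=r\,\mathbb P\big(\bar F_X(X_h)\le x/r,\ \bar F_Y(Y_0)\le y/r\big),\qquad R=\lim_{r\to\infty}R_r.$$
Assumption $(\mathcal S)$ says that, for some $\kappa>\gamma$ and $\tau<0$,
$$\sup_{x>0,\ 1/2\le y\le2}\frac{|R_r(x,y)-R(x,y)|}{x^\kappa\wedge1}=O(r^\tau).$$
Put $\varrho=\min(\beta\gamma,-\tau)$. Let $X^\pm=\max(\pm X,0)$, and let $\hat\theta^+_{h,p}$ be (2) computed from $((X_t^+,Y_t))$. In the next theorem, $\Delta$, $\mu$, $S$, $(\mathcal V_2)$, $(\mathcal V_\infty)$, (A′) and (B′) refer to that series.

**Theorem 3.2** *Assume $(\mathcal D)$, $(\mathcal D_X)$, $(\mathcal S)$ and $(\mathcal V_2)$. Then $\mu>0$, and $\Delta(q)=O(q^{\varrho'})$ for every $\varrho'\in(0,\varrho)$.*

*Assume in addition $\mathbb E(X_0^-)^\alpha<\infty$, (A′) and (B′), with $k=\lfloor n^a\rfloor$. Let $d_n\to\infty$, $\log d_n=o(\sqrt k)$ and $p^{-\tau(1-\gamma)}=o(e_n)$. If $\gamma>1/2$ and $w_n\not\to0$, assume $(\mathcal V_\infty)$. Then both conclusions of Theorem 2.2 hold for $\hat\theta^+_{h,p}/\theta_{h,p}$ whenever*
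$$0<a<\frac{2\varrho}{2\varrho+1}.$$
*If $\gamma>1/2$ and $\log(1/p)=O(\log n)$, they hold with $w=1$ on the larger range $0<a<\varrho/(\varrho+1-\gamma)$.*

Theorem 3.2 contains Theorem 3.1 of GGQ. By Lemma 2.2, their hypotheses give (A′), (B′) and $\gamma<1/2$, hence $w_n\to0$. Their lower-tail condition gives $\mathbb E(X_0^-)^\alpha<\infty$. Their condition $k=O(p^{2\tau(1-\gamma)})$ gives $p^{-\tau(1-\gamma)}=O(k^{-1/2})=o(e_n)$. Finally, their range of $a$ is contained in
$$a<\frac{2\varrho_0}{2\varrho_0+1},\qquad\varrho_0=\min\Big(\frac{\gamma}{1+\beta\gamma}\,\beta\gamma,\ -\tau\Big)\le\varrho.$$

The same bound appears in Cai et al. (2015), Davison et al. (2023) and Hoga (2023). Since $\varrho_0<\gamma<1/2$, it forces $a<1/2$. For $\gamma=0.2$, $\beta=5$ and $\tau=-1$ it reads $a<1/6$, whereas Theorem 3.2 allows $a<2/3$.

We turn to confidence intervals. Divide the sample into consecutive blocks $I_1,\dots,I_{\lfloor n/r_n\rfloor}$ of length $r_n$, and set
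$$\hat\sigma^2=\frac{\hat\gamma^2}k\sum_j\Big(\sum_{t\in I_j}\mathbb 1_{\{X_{t+h}>X_{(n-k)}\}}\Big)^2,$$
$$\hat c^\pm=\frac1{\sqrt k}\,\#\Big\{j:\ \pm\sum_{t\in I_j}X_{t+h}\mathbb 1_{\{Y_t>Y_{(n-k)}\}}>k^{\hat\gamma/2}X_{(n-k)}\Big\}.$$
Related block estimators appear in Davison et al. (2023) and Buriticá et al. (2023), respectively. Given the data, draw $G^*\sim\mathcal N(0,\hat\sigma^2)$. Independently, draw $S^*$ from (8) with parameters $(1/\hat\gamma,\hat c^+,\hat c^-)$. Put
$$\mathcal E^*=\frac{\log d_n}{\sqrt k}\,G^*+\mathbb 1_{\{1/2+1/\log k<\hat\gamma<1\}}\;k^{\hat\gamma-1}\,\frac{X_{(n-k)}}{\bar\theta_{h,k/n}}\,S^*.$$
The variable $S^*$ is needed only when the indicator equals one.

**Theorem 3.3** *Let $X$ be real-valued, and assume $(\mathcal D)$, $(\mathcal V_2)$, (A′), (C), $\mu\ne0$, (11) and $np=O(1)$. If $\gamma>1/2$, assume also $(\mathcal V_\infty)$ and, unless $w_n\to0$, that $S$ is nondegenerate (which is automatic for $X\ge0$). Then, with $\mathbb P^*$ denoting probability given the data,*
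$$\sup_{x\in\mathbb R}\big|\mathbb P^*(\mathcal E^*\le x)-\mathbb P(\hat\theta_{h,p}/\theta_{h,p}-1\le x)\big|\xrightarrow{\mathbb P}0.$$

Consequently, if $t_l<t_u$ are conditional quantiles of $\mathcal E^*$, the set $\{\theta:t_l\le\hat\theta_{h,p}/\theta-1\le t_u\}$ has asymptotically the nominal coverage. This holds for each fixed model. We do not claim uniformity in $\gamma$ near $1/2$.

## 4 Illustration on an autoregressive model

Let $V_t=(X_t,Y_t)^\top$ be the stationary solution of $V_t=MV_{t-1}+B_t$. The matrix $M$ has positive entries and operator norm $\|M\|<1$. The $B_t$ are independent centered bivariate Student vectors with $\alpha>1$ degrees of freedom, whose common dispersion matrix $\Sigma$ is positive definite with nonnegative entries.

**Proposition 4.1** *This model satisfies $(\mathcal D)$ with $\gamma=1/\alpha$, as well as $(\mathcal V_\infty)$, (C) and $\mu>0$. If $\gamma>1/2$, then $c^+>0$. Conditions (A′) and (B′) hold with $r_n=\lfloor\log^2n\rfloor$ whenever $k=o(n/\log^2n)$. For $p=1/n$, (11) holds if $k\to\infty$ slowly enough.*

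Model 2 in the simulations of GGQ is of this form, with $\alpha=4$. As they note, its two tails are equally heavy, so their theorem does not apply to $\theta_{h,p}$. Theorems 3.1 and 3.3 apply for every $\alpha>1$.

## 5 Optimality of the rate

Fix $\gamma\in(0,1)$, $\varrho>0$ and $K\ge6\cdot2^\varrho/(1-\gamma)$. Let $\mathcal P$ be the class of models with the following properties:

* the pairs $(X_{t+h},Y_t)$ are i.i.d., with $\bar F_X(x)=x^{-\alpha}$ for $x\ge1$ and $F_Y$ continuous;
* $(\mathcal V_\infty)$ holds, with $\mu\ge1/2$ and $\Delta(q)\le Kq^\varrho$ for $q\le1/2$.

Put $g=\min(1/2,1-\gamma)$ and $\eta_n=n^{-\varrho g/(\varrho+g)}$.

**Theorem 5.1** *Let $p\le1/n$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde\theta/\theta_{h,p}-1|>c\,\eta_n\big)>0,$$
*where the infimum is over all estimators based on $(X_t,Y_t)_{1\le t\le n+h}$. If also $\log(1/p)=O(\log n)$ and $k=\lfloor n^{\varrho/(\varrho+g)}\rfloor$, then, uniformly over $\mathcal P$, the relative error of $\hat\theta_{h,p}$ is $O_{\mathbb P}(\eta_n)$ for $\gamma>1/2$ and $O_{\mathbb P}(\eta_n\log n)$ for $\gamma\le1/2$.*

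The exponent $\varrho/(\varrho+g)$ is the upper endpoint of the range of $a$ in Theorem 3.2. The lower bound concerns $\mathcal P$, and smaller classes may admit faster rates.

## 6 Proofs

Unless stated otherwise, $X$ is real-valued, so Theorem 3.1 is proved together with Theorems 2.1 and 2.2. By rescaling $X$ we take $A=1$. We put $q=k/n=u^{-\alpha}$ and drop the index $n$ from $r_n,\ell_n,s_n,d_n$. The constant $C$ may change from line to line. All arguments apply along subsequences. By (4), $\mathbb P(\|W_0\|>x)\le Cx^{-\alpha}$ for all $x>0$, and therefore
$$\mathbb P(|\xi_0|>zu)\le Cq\min(1,z^{-\alpha}),\qquad z>0.\tag{14}$$

### 6.1 Proof of Lemma 2.2

**(i)** We have $D_{n,t}\le f(\|W_t\|)$ for the nondecreasing, left-continuous function
$$f(x)=\big\{k^{-1/2}(1+\log^+(x/u))+\min(1,x/(us))\big\}\mathbb 1_{\{x>(1-\varepsilon)u\}}.$$
Hence
$$\mathbb E(D_{n,0}D_{n,t})\le\iint\mathbb P(\|W_0\|>x,\|W_t\|>y)\,df(x)\,df(y).\tag{15}$$
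The probability is at most $C(x\vee y)^{-\alpha}$. Taking the geometric mean of this bound and the first term in (C), we see that it is at most
$$C(xy)^{-\alpha}+C\pi_t^{1/2}(xy)^{-\alpha/2}e^{-\alpha|\log(x/y)|/4}.$$
Since $\int x^{-\alpha}df=O(q/\sqrt k)$, the first term contributes $O(q/n)$ to (15).

If $\gamma\ne1/2$, the measure $x^{-\alpha/2}df(x)$ has mass $O(n^{-1/2})$. If $\gamma=1/2$, it is the sum of a measure of that mass and the measure $(n\log k)^{-1/2}dx/x$ on $((1-\varepsilon)u,us)$, an interval of logarithmic length $O(\log k)$. The exponential factor is bounded and integrable against $dx/x$. So in both cases the second term contributes $O(\pi_t^{1/2}/n)$. The expression in (B′) is thus at most $C\sum_{t\ge m}\pi_t^{1/2}+Crq$.

**(ii)** For some $\varepsilon_0\in(0,1)$, GGQ use the event
$$E'_{n,t}=\{X_{t+h}>(1-\varepsilon_0)U_X(n/k)\ \text{ or }\ Y_t>(1-\varepsilon_0)U_Y(n/k)\},$$
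whose probability is of order $q$. Their (A) includes the three requirements of (A′), with the $\beta$-mixing coefficient of $(X_{t+h},Y_t^+)\mathbb 1_{E'_{n,t}}$. For small $\varepsilon$ and large $n$, regular variation shows that each inequality defining $E_{n,t}$ implies the corresponding one in $E'_{n,t}$. So $Z_{n,t}$ is a function of their array, and (A′) follows.

Let $M_t$ be the maximum of
$$\mathbb 1_{E'_{n,t}},\qquad\log^+\frac{X_{t+h}}{(1-\varepsilon_0)U_X(n/k)},\qquad\frac{X_{t+h}}{U_X(n/k)}\mathbb 1_{\{Y_t>(1-\varepsilon_0)U_Y(n/k)\}}.$$
Their (B) requires $\mathbb E(M_0M_t\mid E'_{n,0})\le\varsigma_n(t)$, where $\varsigma_n(t)\to\varsigma(t)$ and $\sum_{t=0}^{r-1}\varsigma_n(t)\to\sum_{t\ge0}\varsigma(t)<\infty$. Since $D_{n,t}\le CM_t/\sqrt k$, (B′) follows.

The case $t=0$ bounds the second moments of $\Lambda_{k/n}$, so $\Lambda$ has a finite second moment. By homogeneity, $\Lambda(z,\infty)\ge z^{-\alpha}\nu(x_0>1,y_0>1)$ for $z\ge1$, and the last factor is positive when $\mu>0$. Hence $\alpha>2$. $\square$

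### 6.2 Auxiliary lemmas

The first lemma is a form of the telescoping argument in Bartkiewicz et al. (2011, Lemma 3.4). It concerns functions $f:\mathbb R\to\mathbb C$ with $f(0)=0$ and
$$|f(x+y)-f(y)-f(x+y')+f(y')|\le C_f\,(|x|\wedge1)(|y-y'|\wedge1).\tag{16}$$
Inequality (16) holds if $f,f',f''$ are bounded. It also holds for $\psi(x)=e^{ix}-1-ix$, because
$$\psi(x+y)=\psi(x)+\psi(y)+(e^{ix}-1)(e^{iy}-1).\tag{17}$$

**Lemma 6.1** *Let $f$ be one of these functions, and let $(\zeta_t)$ be stationary and integrable. Put $T_j=\zeta_1+\dots+\zeta_j$, $\Gamma_j=\mathbb Ef(T_{j+1})-\mathbb Ef(T_j)$ and $\omega_t=\mathbb E[(|\zeta_0|\wedge1)(|\zeta_t|\wedge1)]$. Then $|\Gamma_j-\Gamma_{j-1}|\le C_f\omega_j$ for $j\ge1$. Moreover, for $j\le r$ and $m<r$,*
$$|\mathbb Ef(T_j)|\le j\Big(|\Gamma_0|+C_f\sum_{t=1}^{r-1}\omega_t\Big),\qquad\Big|\frac{\mathbb Ef(T_r)}r-\Gamma_m\Big|\le C_f\Big(\frac{m^2\omega_0}r+\sum_{t=m+1}^{r-1}\omega_t\Big).$$

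**Proof.** By stationarity, $\Gamma_j=\mathbb E[f(\zeta_0+T_j)-f(T_j)]$. Apply (16) with $x=\zeta_0$, $y=T_j$ and $y'=T_{j-1}$. The other two bounds follow from $\mathbb Ef(T_j)=\sum_{i<j}\Gamma_i$ and $\omega_t\le\omega_0$. $\square$

Call a real array $\zeta_{n,t}=g_n(Z_{n,t})$ *admissible* if, for large $n$,
$$|\zeta_{n,t}|\wedge1\le CD_{n,t},\qquad n\,\mathbb E(\zeta_{n,0}^2\wedge|\zeta_{n,0}|)\le C,\qquad\mathbb E|\zeta_{n,0}|\le C\sqrt k/n.$$
Admissible arrays form a vector space. Write $T_j$ for the partial sums of row $n$, and put $K_{n,m}=n\,\mathbb E[\psi(T_{m+1})-\psi(T_m)]$.

**Lemma 6.2** *Assume (A′) and (B′), and let $(\zeta_{n,t})$ be admissible.*

*(a) If $K_{n,m}\to K_m$ for every $m$, then $K_\infty=\lim_mK_m$ exists and $\mathbb Ee^{i(T_n-\mathbb ET_n)}\to e^{K_\infty}$.*

*(b) If $n\,\mathbb E(\zeta_{n,0}^2\wedge|\zeta_{n,0}|)\to0$, then $T_n-\mathbb ET_n\to0$ in probability.*

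*(c) If the hypothesis of (b) holds for $a_n\zeta_{n,t}$ whenever $a_n\to0$, then $T_n-\mathbb ET_n=O_{\mathbb P}(1)$.*

**Proof.** (a) Apply Lemma 6.1 with $f=\psi$, noting that $|\psi(x)|\le2(x^2\wedge|x|)$. Admissibility and (B′) show that $n|\Gamma_0|$ and $n\sum_{t=0}^{r-1}\omega_t$ are bounded. They also show that $\limsup_nn\sum_{t=m}^{r-1}\omega_t\to0$ as $m\to\infty$. Hence $(K_m)$ is Cauchy, and
$$\frac nr\,\mathbb E\psi(T_r)\to K_\infty,\qquad|\mathbb E\psi(T_j)|\le Cj/n\quad(j\le r).$$
Also $(\mathbb ET_j)^2\le C(j/n)rq=o(j/n)$. Thus, uniformly in $j\le r$,
$$\varphi_j:=\mathbb Ee^{i(T_j-\mathbb ET_j)}=e^{-i\mathbb ET_j}\big(1+i\,\mathbb ET_j+\mathbb E\psi(T_j)\big)=1+\mathbb E\psi(T_j)+o(j/n).$$

Split $\{1,\dots,n\}$ into $N=\lfloor n/(r+\ell)\rfloor$ big blocks of length $r$, each followed by a small block of length $\ell$, and at most two further blocks of length at most $r$. We use the inequality of Volkonskii and Rozanov (1959). It states that, for $N$ complex variables bounded by one and depending on blocks separated by at least $\ell$ indices, the expected product differs from the product of expectations by at most $16N\,\mathrm{mix}_n(\ell)$.

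The centered sum over big blocks therefore has characteristic function $\varphi_r^N+o(1)\to e^{K_\infty}$ at the point one. For the small blocks we get $\varphi_\ell^N+o(1)\to1$, and for each further block $\varphi_j\to1$. These last two limits use only admissibility, so they hold for every multiple of the array. The corresponding centered sums thus tend to zero in probability.

(b) Here $K_{n,m}\to0$ for every multiple of the array, and (a) applies.

(c) By (b), $a_n(T_n-\mathbb ET_n)\to0$ in probability for every $a_n\to0$. This is equivalent to tightness. $\square$

The next lemma connects the two scales. It shows that, seen from a level far above $u$, the event $\{\tilde Y_t>u\}$ may be replaced by $\{y_t>0\}$.

**Lemma 6.3** *Let $x=uz$, where $z=z_n\to\infty$ and $z^{\alpha-1}\Delta(q)\to0$. For each $J$ for which (4) holds, $x^\alpha\,\mathbb P((\xi_t/x)_{t\in J}\in\cdot)$ converges, in the sense of (4), to the image of $\nu$ under $(x_t^*)_{t\in J}$.*

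**Proof.** For $\eta>0$ we have $x^\alpha\mathbb P(|X_h|>\eta x,\tilde Y_0>u)=z^\alpha\Lambda_q(|\cdot|>\eta z)$. By homogeneity, $\nu(|x_0|>\eta,y_0>1/z)=z^\alpha\Lambda(|\cdot|>\eta z)$. Taking absolute values does not increase $\mathsf W_1$, so
$$\int_0^\infty\big|x^\alpha\mathbb P(|X_h|>\eta x,\tilde Y_0>u)-\nu(|x_0|>\eta,y_0>1/z)\big|\,d\eta\le z^{\alpha-1}\Delta(q)\to0.$$
Both terms in the integrand are monotone in $\eta$. As $z\to\infty$, the second increases to $\nu(|x_0|>\eta,y_0>0)$, which is a multiple of $\eta^{-\alpha}$. Monotone functions that converge locally in $L^1$ to a continuous function converge pointwise. Therefore
$$x^\alpha\mathbb P(|X_h|>\eta x,\tilde Y_0>u)\to\nu(|x_0|>\eta,y_0>0).$$
Subtracting the limit given by (4), we obtain for every $\eta'>0$
$$x^\alpha\mathbb P(|X_h|>\eta x,\ u<\tilde Y_0\le\eta'x)\to\nu(|x_0|>\eta,\ 0<y_0\le\eta').\tag{18}$$

It suffices to test against a bounded Lipschitz $f$ that vanishes on $\{\|\cdot\|\le\eta_0\}$ for some $\eta_0>0$. Put $\xi_t'=X_{t+h}\mathbb 1_{\{\tilde Y_t>\eta'x\}}$. For large $n$,
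$$|f(\xi/x)-f(\xi'/x)|\le C\eta\,\mathbb 1_{\{\max_{t\in J}|X_{t+h}|>\eta_0x\}}+C\sum_{t\in J}\mathbb 1_{\{|X_{t+h}|>\eta x,\ u<\tilde Y_t\le\eta'x\}}.$$
By (18),
$$\limsup_n x^\alpha\,\mathbb E|f(\xi/x)-f(\xi'/x)|\le C\eta+C\nu(|x_0|>\eta,\ 0<y_0\le\eta').$$
Since $\nu(y_t=\eta')=0$, (4) gives $x^\alpha\mathbb Ef(\xi'/x)\to\int f((x_t\mathbb 1_{\{y_t>\eta'\}})_t)\,d\nu$. Let $\eta'\to0$, using dominated convergence, and then let $\eta\to0$. $\square$

### 6.3 Proof of Theorem 2.1

Let $\tilde X_t=\bar F_X(X_t)^{-\gamma}$. This variable has an exact Pareto tail, and $\tilde X_t=X_t(1+\delta(X_t))^{-\gamma}$ when $X_t$ is large.

**Step 1: the random thresholds.** Let $N(z)=\sum_{t=1}^n\mathbb 1_{\{\tilde Y_t>uz\}}$. For fixed $c\in\mathbb R$, the array $k^{-1/2}\mathbb 1_{\{\tilde Y_t>u\exp(\gamma c/\sqrt k)\}}$ is admissible. Lemma 6.2(c) and (b) give
$$Q_n:=\frac{N(1)-k}{\sqrt k}=O_{\mathbb P}(1),\qquad N(e^{\gamma c/\sqrt k})-N(1)=-c\sqrt k+o_{\mathbb P}(\sqrt k).$$
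Now $\tilde Y_{(n-k)}\le ue^{\gamma c/\sqrt k}$ if and only if $N(e^{\gamma c/\sqrt k})\le k$, that is, $Q_n\le c+o_{\mathbb P}(1)$. Using this on a fine finite grid of values of $c$, as in Ghosh (1971), yields
$$\sqrt k\,\log(\tilde Y_{(n-k)}/u)=\gamma Q_n+o_{\mathbb P}(1).\tag{19}$$

The same argument applies to $(\tilde X_{t+h})_{t\le n}$. Shifting the sample by $h$ affects at most $2h$ variables, which are all below $u/2$ with probability tending to one. So, with such probability, the shift does not change the $k+1$ largest values.

**Step 2: the Hill estimator.** We linearize as in Hsing (1991). Let $\tilde\gamma$ be the Hill estimator based on $\tilde X$. Then $\hat\gamma-\tilde\gamma=O_{\mathbb P}(\bar\delta(u/2))$. With $N$ now counting exceedances of $\tilde X_{t+h}$, we have, with probability tending to one,
$$k\tilde\gamma=\sum_{t=1}^n\log^+\frac{\tilde X_{t+h}}u-\int_1^{\tilde X_{(n-k)}/u}N(z)\,\frac{dz}z.$$
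On the range of integration, $N(z)$ lies between $N(1)$ and $k$. By (19), the integral equals $\gamma(N(1)-k)+o_{\mathbb P}(\sqrt k)$. This proves (9) with
$$G_n:=\sqrt k(\tilde\gamma-\gamma)=\frac1{\sqrt k}\sum_{t=1}^nH_t+o_{\mathbb P}(1),\qquad H_t=\Big(\log\frac{\tilde X_{t+h}}u-\gamma\Big)\mathbb 1_{\{\tilde X_{t+h}>u\}}.$$
Here $\mathbb EH_0=0$, all absolute moments of $H_0$ are $O(q)$, and $H_t/\sqrt k$ is admissible.

By (4) and uniform integrability,
$$q^{-1}\mathbb E(H_0H_t)\to\int_{\{x_0\wedge x_t>1\}}(L-\gamma)\big(L-\gamma+|\log(x_0/x_t)|\big)\,d\nu,\qquad L=\log(x_0\wedge x_t).$$
The domain has mass $\chi_t$, with $\chi_0=1$. By homogeneity, under the normalized measure $L$ is exponential with mean $\gamma$ and independent of $x_0/x_t$. The integral is therefore $\gamma^2\chi_t$. Since $|\psi(x)+x^2/2|\le|x|^3$, the array $\lambda H_t/\sqrt k$ has
$$K_{n,m}\to-\tfrac12\lambda^2\gamma^2\Big(1+2\sum_{t=1}^m\chi_t\Big).$$
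Lemma 6.2(a) shows that the series in (7) converges and that $G_n\rightsquigarrow G$.

**Step 3: expansion (10).** Define $S_n=(us)^{-1}\sum_{t=1}^n(\xi_t-\mathbb E\xi_t)$. For $\zeta=\xi_0/(ub)$ with $b\ge2$, (14) gives
$$n\,\mathbb E(\zeta^2\wedge|\zeta|)\le\begin{cases}Ckb^{-2},&\gamma<1/2,\\ Ckb^{-2}\log b,&\gamma=1/2,\\ Ckb^{-\alpha},&\gamma>1/2.\end{cases}$$
The bound is $O(1)$ for $b=s$ and $o(1)$ if $b/s\to\infty$. Also $\mathbb E|\xi_0|=O(uq)$. So $\xi_t/(us)$ is admissible, and $S_n=O_{\mathbb P}(1)$ by Lemma 6.2(c).

Fix $c>0$ and put $u_\pm=ue^{\pm c/\sqrt k}$. On the event $\{u_-<\tilde Y_{(n-k)}<u_+\}$, the indicators of $\{Y_t>Y_{(n-k)}\}$ and $\{\tilde Y_t>u\}$ agree unless $u_-<\tilde Y_t\le u_+$. By (5),
$$\mathbb E\big(|X_h|\mathbb 1_{\{\tilde Y_0>u_\pm\}}\big)=u_\pm^{1-\alpha}\Big\{\int|x|\,\Lambda(dx)+O(\Delta(2q))\Big\}.$$
Subtract these two identities and apply Markov's inequality. By (19), the event above has probability close to one when $c$ and $n$ are large. Hence
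$$\sum_{t=1}^n|X_{t+h}|\,\big|\mathbb 1_{\{Y_t>Y_{(n-k)}\}}-\mathbb 1_{\{\tilde Y_t>u\}}\big|=O_{\mathbb P}\big(ku\{k^{-1/2}+\Delta(2q)\}\big).\tag{20}$$
Since $\mathbb E\xi_0/q=\theta_{h,q}=u\{\mu+O(\Delta(q))\}$, (10) follows.

**Step 4: the limit of $S_n$ for $\gamma>1/2$.** Take $x=us=n^\gamma$. Lemma 6.3 applies, because $s^{\alpha-1}\Delta(q)=k^{1-\gamma}\Delta(q)\to0$. For $T_m=(\xi_1+\dots+\xi_m)/n^\gamma$, that lemma and homogeneity give
$$n\,\mathbb P(\pm T_m>y)\to b_m^\pm y^{-\alpha},\qquad y>0.$$
By (14), the left side is at most $C_my^{-\alpha}$. Since $|\psi'(y)|\le|y|\wedge2$ and $1<\alpha<2$, integration by parts and dominated convergence yield
$$n\,\mathbb E\psi(\lambda T_m)\to b_m^+\Psi(\lambda)+b_m^-\Psi(-\lambda).$$
Thus Lemma 6.2(a) applies with
$$K_m=(b_{m+1}^+-b_m^+)\Psi(\lambda)+(b^-_{m+1}-b_m^-)\Psi(-\lambda).$$
The numbers $\Psi(\pm1)=\alpha\Gamma(-\alpha)e^{\mp i\pi\alpha/2}$ are linearly independent over $\mathbb R$. So the convergence of $K_m$ implies that $c^\pm$ exist, and $c^\pm=\lim_mb_m^\pm/m\ge0$. Hence $S_n\rightsquigarrow S$.

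**Step 5: the limit of $S_n$ for $\gamma=1/2$.** Now $(us)^2=n\log k$. Put $\underline x=u\log k$ and $\bar x=u\sqrt k/\log k$. By (14), the admissible array $\zeta_{n,t}=\xi_t\mathbb 1_{\{|\xi_t|>\bar x\}}/(us)$ satisfies
$$n\,\mathbb E(\zeta_{n,0}^2\wedge|\zeta_{n,0}|)=O(\log\log k/\log k).$$
By Lemma 6.2(b), we may replace $\xi_t$ with $\bar\xi_t=\xi_t\mathbb 1_{\{|\xi_t|\le\bar x\}}$ in $S_n$.

Fix $t\ge0$ and put $\xi^\vee=|\xi_0|\vee|\xi_t|$. Lemma 6.3 applies to every sequence $x\in[\underline x,\bar x]$, because $\Delta(q)=o(\sqrt{\log k/k})$. Its limit measure is homogeneous and so gives no mass to spheres. Consequently
$$\mathbb E\big(\xi_0\xi_t\mathbb 1_{\{x<\xi^\vee\le ex\}}\big)\to2v_t\qquad\text{uniformly in }x\in[\underline x,\bar x].$$
Integrate this against $dx/x$ over $[\underline x,\bar x]$. Since $\log(\bar x/\underline x)\sim\frac12\log k$, the result is $v_t\log k+o(\log k)$.

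The integrated indicator is at most one. It equals one when $e\underline x\le\xi^\vee\le\bar x$, and it vanishes unless $\underline x<\xi^\vee\le e\bar x$. By (14), the ranges $\xi^\vee\le e\underline x$ and $\bar x<\xi^\vee\le e\bar x$ contribute $O(\log\log k)$ to the second moment of $\xi^\vee$. Hence
$$\mathbb E(\bar\xi_0\bar\xi_t)=v_t\log k+o(\log k).$$
As $\bar x/(us)\to0$, a Taylor expansion of $\psi$ shows that the array $\lambda\bar\xi_t/(us)$ has $K_{n,m}\to-\frac12\lambda^2(v_0+2\sum_{t=1}^mv_t)$. Lemma 6.2(a) gives $S_n\rightsquigarrow S$.

**Step 6: independence and nondegeneracy.** Let $\gamma\ge1/2$. Hölder's inequality, with an exponent in $(1,\alpha)$ for $\xi_j$, gives $\mathbb E|H_i\xi_j|=O(uq)$. Therefore
$$n\,\mathbb E\Big|\frac{H_i}{\sqrt k}\cdot\frac{\xi_j}{us}\Big|=O(\sqrt k/s)\to0.$$
Add the array of Step 2 to that of Step 4 or 5, with separate values of $\lambda$. By (17), $K_{n,m}$ for the sum is the sum of the two separate quantities plus $o(1)$. By Lemma 6.2(a), the joint characteristic function of $(G_n,S_n)$ converges to the product of those of $G$ and $S$.

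Finally, let $X\ge0$. Then $\mu>0$ implies $b_1^+:=\nu(x_0>1,y_0>0)>0$. If $\gamma=1/2$, all $v_t$ are nonnegative and $v_0=b_1^+$. If $\gamma>1/2$, polar decomposition and the inequality $(\sum_tx_t^*)^\alpha\ge\sum_t(x_t^*)^\alpha$ give $b_m^+\ge mb_1^+$, so $c^+\ge b_1^+$. In both cases $S$ is nondegenerate. $\square$

### 6.4 Proof of Theorems 2.2 and 3.1

Write
$$\frac{\hat\theta_{h,p}}{\theta_{h,p}}=d^{\hat\gamma-\gamma}\cdot\frac{\bar\theta_{h,q}}{\theta_{h,q}}\cdot\frac{d^\gamma\theta_{h,q}}{\theta_{h,p}}.$$
The last factor is $1+O(\Delta(q))$ by Lemma 2.1. Under (11), $e_n\to0$ and $k^{-1/2}=o(e_n)$. So (9) and (10) give
$$\frac1{e_n}\Big(\frac{\hat\theta_{h,p}}{\theta_{h,p}}-1\Big)=(1-w_n)G_n+w_n\frac{S_n}\mu+o_{\mathbb P}(1).\tag{21}$$
If $w=0$, tightness of $S_n$ proves (12). If $w>0$, then $\gamma\ge1/2$ and (11) implies $\Delta(2q)=o(s/k)$, so the joint limit in Theorem 2.1 applies. This proves (i).

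The left side of (3) is (21) divided by $1-w_n$. Hence $w_n\to0$ implies (3). Otherwise, take a subsequence with $w_n\to w>0$, and let $S$ be nondegenerate. If $w<1$, the limit is $G+wS/\{(1-w)\mu\}$, whose characteristic function differs from that of $G$. If $w=1$, the sequence is not tight. This proves (ii). Nonnegativity of $X$ was used only for the nondegeneracy of $S$, so Theorem 3.1 follows too. $\square$

### 6.5 Proof of Theorem 3.2

In this proof $r=1/p$. Put $\phi(x)=R(x,1)$, so that $\Lambda(z,\infty)=\phi(z^{-\alpha})$. The function $\phi$ is nondecreasing, 1-Lipschitz and concave (de Haan and Ferreira, 2006, Section 6.1.5). Since $R_r(r,1)=1$, Assumption $(\mathcal S)$ gives $1-\phi(x)=O(x^\tau)$ as $x\to\infty$. In particular $\mu>0$.

By concavity, the one-sided derivatives of $\phi$ at $x$ are at most $2\{\phi(x)-\phi(x/2)\}/x=O(x^{\tau-1})$. Therefore
$$|\phi(x(1+b))-\phi(x)|\le C|b|\min(x,x^\tau),\qquad x>0,\ |b|\le1/2.\tag{22}$$
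GGQ use only the Lipschitz property at this point. The gain in the range of $k$ comes from (22).

Choose $x_0$ large enough that $|\delta(x)|\le\min(1/2,Cx^{-\alpha\varrho'})$ for $x\ge x_0$, and put $z_0=x_0r^{-\gamma}$. For $z\ge z_0$,
$$\Lambda_p(z,\infty)=R_r\big(z^{-\alpha}(1+\delta(zr^\gamma)),1\big).$$
At $z=z_0$, both $\Lambda_p(z,\infty)$ and $\phi(z^{-\alpha})$ are $1-O(r^\tau)$. By monotonicity, $[0,z_0]$ contributes $O(r^\tau)$ to $\mathsf W_1(\Lambda_p,\Lambda)$. By $(\mathcal S)$ and (22), the rest contributes at most
$$Cr^\tau\int_0^\infty(z^{-\alpha\kappa}\wedge1)\,dz+Cr^{-\varrho'}\int_0^\infty z^{-\alpha\varrho'}\min(z^{-\alpha},z^{-\alpha\tau})\,dz.$$
Both integrals are finite, because $\alpha\kappa>1$, $\alpha>1$ and $\varrho'<-\tau$. Hence $\Delta(q)=O(q^{\varrho'})$.

With $k=\lfloor n^a\rfloor$ we get $\Delta(2q)+\bar\delta(u/2)=O(n^{-(1-a)\varrho'})$. For $\varrho'$ close to $\varrho$, this is $o(k^{-1/2})$ on the first range of $a$ and $o(k^{\gamma-1}/\log n)$ on the second. So (11) holds, and (21) applies to $\hat\theta^+_{h,p}/\theta^+_{h,p}$, where $\theta_{h,p}^+$ is the MES of $X^+$.

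The negative part is handled as in Cai et al. (2015) and GGQ. We showed above that $\mathbb P(X_h\le x_0,Y_0>U_Y(1/p))=O(p^{1-\tau})$. Hölder's inequality gives
$$0\le\theta_{h,p}^+-\theta_{h,p}\le Cp^{-1}p^{(1-\tau)(1-\gamma)}=Cp^{-\gamma}p^{-\tau(1-\gamma)}.$$
Thus $\theta_{h,p}^+/\theta_{h,p}=1+o(e_n)$, and (21) holds for $\hat\theta^+_{h,p}/\theta_{h,p}$. $\square$

### 6.6 Proof of Theorem 3.3

Put $N=\lfloor n/r\rfloor$. We use the following law of large numbers. Let $\zeta_j\ge0$ be the same function of $(Z_{n,t})_{t\in I_j}$ for each $j$. If $N\,\mathbb E\zeta_1\to c$ and $N\,\mathbb E(\zeta_1\mathbb 1_{\{\zeta_1>\eta\}})\to0$ for all $\eta>0$, then $\sum_j\zeta_j\to c$ in probability. Indeed, $\mathbb Ee^{i\lambda\zeta_1}=1+i\lambda c/N+o(1/N)$, and the Volkonskii–Rozanov inequality applies to the odd and even blocks separately.

**Consistency of $\hat\sigma$.** Fix $z\in(1-\varepsilon,1+\varepsilon)$, and let $T$ count the $t\in I_1$ with $X_{t+h}>zu$. By (4) and (B′), which holds by Lemma 2.2,
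$$N\,\mathbb ET^2/k\to z^{-\alpha}\sigma^2/\gamma^2.$$
Let $F_m$ count the ordered pairs of such $t$ that are more than $m$ apart. Then $T^2\le F_m+(2m+1)T$, so $T^2\le2F_m$ when $T>4m+2$. By (B′), $\limsup_nN\,\mathbb EF_m/k\to0$ as $m\to\infty$. The law of large numbers therefore applies to $T^2/k$. Since $X_{(n-k)}/u\to1$ in probability, monotonicity in $z$ gives $\hat\sigma\to\sigma$ in probability.

**The case $\gamma\le1/2$.** For any $\gamma$, $np=O(1)$ gives $\log k\le\log d+O(1)$. So (9) and (11) imply $(\hat\gamma-\gamma)\log k\to0$ in probability. If $\gamma\le1/2$, then $w_n\to0$ and the indicator in $\mathcal E^*$ vanishes with probability tending to one. Hence the conditional law of $\mathcal E^*/e_n$ converges to that of $G$.

**The case $\gamma>1/2$.** The indicator now equals one with probability tending to one, and
$$k^{\hat\gamma-1}X_{(n-k)}/\bar\theta_{h,q}=k^{\gamma-1}\mu^{-1}(1+o_{\mathbb P}(1)).$$
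It suffices to work along subsequences with $w_n\to w$. Put $x=uk^{\gamma/2}$, so that $x^\alpha=n/\sqrt k$. The threshold in $\hat c^\pm$ is $x(1+o_{\mathbb P}(1))$.

Let $f$ be smooth and nondecreasing, equal to zero on $(-\infty,1/2]$ and to one on $[2,\infty)$. We apply Lemma 6.1 to $\zeta_t=\xi_t/x$. By (14), $x^\alpha(|\Gamma_0|+\omega_0)=O(1)$. Arguing as in (15) with the function $y\mapsto\min(1,y/x)\mathbb 1_{\{y>u\}}$, Condition (C) gives
$$x^\alpha\omega_t\le C\pi_t+Cq(x/u)^{\alpha-2}\le C(\pi_t+q),\qquad t\ge1.$$
Hence $\Phi_n:=k^{-1/2}\sum_jf(\sum_{t\in I_j}\xi_t/x)$ has bounded expectation. By (20), replacing $\xi_t$ with $X_{t+h}\mathbb 1_{\{Y_t>Y_{(n-k)}\}}$ changes $\Phi_n$ by
$$O_{\mathbb P}\big(k^{-\gamma/2}+k^{(1-\gamma)/2}\Delta(2q)\big).\tag{23}$$

Suppose that $w>0$. Then $k^{1-\gamma}\Delta(2q)\to0$, so (23) is $o_{\mathbb P}(1)$ and Lemma 6.3 applies at the level $x$. It gives
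$$x^\alpha\Gamma_m\to(b_{m+1}^+-b_m^+)I_f,\qquad I_f=\int_0^\infty f(y)\,\alpha y^{-\alpha-1}dy.$$
By Lemma 6.1, $\mathbb E\Phi_n\to c^+I_f$. The summands of $\Phi_n$ are at most $k^{-1/2}$, so $\Phi_n\to c^+I_f$ in probability. Approximating $\mathbb 1_{(1,\infty)}$ from both sides by such $f$ gives $\hat c^+\to c^+$ in probability. Likewise $\hat c^-\to c^-$. The law (8) is continuous in its parameters, so $\mathcal E^*/e_n$ has the conditional limit (12).

Suppose that $w=0$. The same bounds give $\hat c^\pm=O_{\mathbb P}(1+k^{1-\gamma}\Delta(2q))$. We can represent $S^*$ as $(\hat c^+)^{\hat\gamma}S'-(\hat c^-)^{\hat\gamma}S''$, where $S'$ and $S''$ have parameters $(1/\hat\gamma,1,0)$ and are tight. Therefore
$$k^{\gamma-1}S^*=O_{\mathbb P}\big(k^{\gamma-1}+\Delta(2q)\big)=o_{\mathbb P}(e_n),$$
and the conditional limit is again (12).

In every case the limit law is continuous. Theorem 3.1 and Pólya's theorem complete the proof. $\square$

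### 6.7 Proof of Proposition 4.1

We have $V_t=\sum_{j\ge0}M^jB_{t-j}$. For a linear process with geometrically decaying coefficients and i.i.d. regularly varying innovations, all finite-dimensional laws are regularly varying. The limit measure is the sum, over the innovations, of the linear images of their limit measure $\nu_B$ (Meinguet and Segers, 2010). Both margins are continuous with tails asymptotic to multiples of $x^{-\alpha}$. Also $\tilde Y_t$ is asymptotically proportional to $Y_t$ as $Y_t\to\infty$, and it is bounded when $Y_t$ is bounded above. This gives $(\mathcal D)$ and $(\mathcal V_\infty)$.

Let $a_j^\top$ be the first row of $M^{j+h}$ and $c_j^\top$ the second row of $M^j$. Then $\mu$ is a positive multiple of
$$\sum_{j\ge0}\int_{\{c_j^\top b>1\}}a_j^\top b\ \nu_B(db)=\sum_{j\ge0}\frac{a_j^\top\Sigma c_j}{c_j^\top\Sigma c_j}\int_{\{c_j^\top b>1\}}c_j^\top b\ \nu_B(db)>0,$$
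where the equality follows from elliptical symmetry. Counting only the innovations at times $1,\dots,m$ that lie in the open positive quadrant gives $b_m^+\ge cm$ with $c>0$. Hence $c^+>0$.

Next, write $V_t=M^tV_0+V_t'$, where $V'_t$ is independent of $V_0$ and $\|V_t'\|\le\|V_t\|+\|V_0\|$. For $t\ge0$,
$$\mathbb P(\|V_0\|>x,\|V_t\|>y)\le C(xy)^{-\alpha}+C\min\big(x^{-\alpha},\|M\|^{t\alpha}y^{-\alpha}\big)\le C(xy)^{-\alpha}+C\|M\|^{t\alpha/2}(xy)^{-\alpha/2}.$$
Since $\|W_t\|\le C(1+\|V_t\|+\|V_{t+h}\|)$, (C) follows.

The Student density has an integrable gradient. So the laws of $V_t$ given $V_0=v$ and given $V_0=v'$ are within $C\|M\|^t\|v-v'\|$ in total variation. As $\mathbb E\|V_0\|<\infty$, the Markov chain is geometrically $\beta$-mixing. Thus (A′) holds with $\ell_n=\lceil C\log n\rceil$, and (B′) follows from Lemma 2.2.

Finally, for $p=1/n$ and $k\le\sqrt n$, (11) holds once $\sqrt k\,\{\Delta(2/\sqrt n)+\bar\delta(n^{\gamma/2}/2)\}\to0$. $\square$

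### 6.8 Proof of Theorem 5.1

**Lower bound.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Put $j=n^{\varrho/(\varrho+g)}$ and $q=j/n$, so that $\eta:=\eta_n=j^{-g}=q^\varrho$. Let $U$ be uniform on $(0,1)$, let $X_h=U^{-\gamma}$, and let $B\in\{0,1\}$.

Under $\mathbb P_0$, $B$ is a fair coin independent of $U$. We set $Y_0=1/U$ if $B=1$, and $Y_0=U$ if $B=0$. For every $p\le1/2$, $\Lambda_p$ is the law $\Lambda^0$ of $(2U)^{-\gamma}$, with mean $\mu_0=2^{-\gamma}/(1-\gamma)\ge1/2$. Hence $\mathbb P_0\in\mathcal P$.

The model $\mathbb P_1$ differs from $\mathbb P_0$ in one respect.

* If $\gamma\le1/2$, then $\mathbb P_1(B=1\mid U)=(1+\eta)/2$ on $\{U\le q\}$.
* If $\gamma>1/2$, then $Y_0=1/(jU)$ on $\{B=0,\ U\le1/n\}$.

In both models the extreme observations lie asymptotically on finitely many rays, with Pareto radii, so $(\mathcal V_\infty)$ holds.

Let $t\le1$. Passing from $\mathbb P_0$ to $\mathbb P_1$ adds a nonnegative measure to $\mathbb P(X_h\in\cdot\,,Y_0>1/t)$. This multiplies its mass by $1+a_t$ and its first moment by $1+b_t$, where, with $\vartheta=\min(1,q/t)$,
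$$(a_t,b_t)=(\eta\vartheta,\ \eta\vartheta^{1-\gamma})\ \text{ if }\gamma\le\tfrac12,\qquad(a_t,b_t)=(\vartheta/j,\ \eta\vartheta^{1-\gamma})\ \text{ if }\gamma>\tfrac12.$$
Both $a_t$ and $b_t$ are at most $\eta$. Take $p=t(1+a_t)/2$. Under $\mathbb P_1$, the law $\Lambda_p$ is the sum of two parts. One is $\Lambda^0$, dilated by $(1+a_t)^\gamma$ and weighted by $(1+a_t)^{-1}$. The other is a nonnegative measure with first moment at most $b_t\mu_0$. Testing against 1-Lipschitz functions that vanish at zero gives $\mathsf W_1(\Lambda_p,\Lambda^0)\le3\mu_0\eta$.

For $t\le q$, the law $\Lambda_p$ does not depend on $t$, so it equals its limit. Thus $\Delta(p)=0$ for $p\le q/2$, and $\Delta(p)\le6\mu_0q^\varrho\le Kp^\varrho$ for $q/2<p\le1/2$. For $p\le q/2$, the ratio of the two values of $\theta_{h,p}$ is
$$(1+\eta)(1+a_q)^{\gamma-1}\ge(1+\eta)^\gamma.$$
In particular $\mu\ge\mu_0$ under $\mathbb P_1$, so $\mathbb P_1\in\mathcal P$.

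The squared Hellinger distance between the laws of one pair is $O(q\eta^2)=O(1/n)$ in the first case. It is also $O(1/n)$ in the second, since the models differ on an event of probability $1/(2n)$. The data involve at most $n+2h$ independent pairs. So the total variation distance between the two sample laws stays bounded away from one. For large $n$, no number is within relative error $\gamma\eta/8$ of both targets. This proves the lower bound.

**Upper bound.** The law of $\hat\gamma$ is the same throughout $\mathcal P$, and $\hat\gamma-\gamma=O_{\mathbb P}(k^{-1/2})$. The constant in (14) can be taken to be one. With $\zeta=\xi_0/(us)$, independence gives
$$\mathbb E|S_n|\le\big\{n\,\mathbb E(\zeta^2\mathbb 1_{\{|\zeta|\le1\}})\big\}^{1/2}+2n\,\mathbb E(|\zeta|\mathbb 1_{\{|\zeta|>1\}})\le C$$
uniformly over $\mathcal P$. The bound (20) is uniform too, because the $\tilde Y_t$ are i.i.d. Pareto and $\int|x|\,\Lambda(dx)\le1/(1-\gamma)$. Since $\mu\ge1/2$, the factorization in Section 6.4 gives a relative error $O_{\mathbb P}(e_n+(k/n)^\varrho)$, uniformly over $\mathcal P$. The stated choice of $k$ finishes the proof. $\square$
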